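\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Limit of Local Price Regulation in Networked Energy Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy sharing lets prosumers trade their flexibility over a congested grid, and price regulation has been proposed to contain their market power. In this paper, we determine how much efficiency such regulation can guarantee in the DC model. The regulated market of Chen, Zhao, Low and Wierman has a unique, nearly optimal equilibrium if indifferent prosumers break ties in a prescribed way. Without this convention, much worse equilibria appear, already on a four-bus feeder. Suppose that the line limits are positive and symmetric and the market sensitivity is not very small. We prove that at every pure equilibrium the ratio of optimal to realized gains from sharing is at most $2\omega-1$, where $\omega$ is the largest number of buses incident to a minimal cut. This is $3$ on radial networks and at most $4\nu+3$ with $\nu$ loops. We then show that no local regulation does better. Such a regulation is a continuous surcharge that depends on the prosumer's own cost, quantity and price, and vanishes at zero trade. Once short laterals are attached to any network, every local regulation that guarantees an equilibrium has worst-case ratio at least $2\omega-1$. Asymmetric line limits and linearized voltage limits are also treated.
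\end{abstract}

\begin{IEEEkeywords}
prosumers, networked energy sharing, price regulation, price of anarchy, lower bound
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$b_i,q_i,\lambda_i$}]
\item[$G,I$] Network and number of prosumers.
\item[$\nu,\omega$] Number of independent loops and width of $G$.
\item[$w_l,f_l$] Susceptance of line $l$ and flow caused by sharing.
\item[$F_l,\tilde F_l$] Forward and backward limits on $f_l$.
\item[$\sigma$] Asymmetry of the limits, equal to $2$ if $F=\tilde F$.
\item[$Q,Q_i$] Feasible trades and their range at prosumer $i$.
\item[$a,h$] Market sensitivity, and $h=1/(a(I-1))$.
\item[$b_i,q_i,\lambda_i$] Bid, purchase and clearing price of prosumer $i$.
\item[$g_i,W$] Cost saving of prosumer $i$ and total saving.
\item[$\psi_i,t_i$] Reference price and payment of prosumer $i$.
\item[$e_i$] The $i$-th unit vector.
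\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{P}{rosumers} with distributed generation and flexible demand can lower their total cost by trading with each other. A market for such trades must respect line limits. It must also cope with participants who know that their bids move prices. The two difficulties interact, since congestion can leave a prosumer with few competitors even in a large market.

One line of work asks each prosumer for a single number, the intercept of a linear demand function. Without a network, the resulting equilibrium approaches the social optimum as the market grows \cite{chen2020game,chen2021approach}. Line limits were added in \cite{chen2019buy,source}, and two-layer versions were developed in \cite{su2024,liu2026}. Reference \cite{source} showed that congestion can produce many equilibria or none, and introduced a price regulation policy as a remedy. Its Theorem~1 states that the regulated game has a unique equilibrium, and its Proposition~4 gives a price of anarchy (PoA) that tends to one.

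These two results depend on a tie-breaking convention. Under congestion, a whole interval of bids can be optimal for a prosumer. The proof of Lemma~4 in \cite[Appendix~D]{source} notes this and assumes that one particular bid is returned. Neither the payoffs nor the definition of equilibrium enforce that choice. It is therefore natural to ask what the policy guarantees through incentives alone, and whether another policy could guarantee more.

Existing efficiency bounds concern other games. Supply function bidding for an inelastic demand was analyzed in \cite{johari2011}. It was extended to networks in \cite{lin2017}, where the operator moves simultaneously with the producers and no producer is pivotal. Reference \cite{xiao2023} obtained a bound that is tight on weakly cyclic networks, for a uniform price with line limits imposed on the bids. When bidders anticipate nodal prices and submit general offers, equilibria may fail to exist or be arbitrarily inefficient \cite{tang2013}. For the Walrasian mechanism that sells indivisible goods, reference \cite{babaioff2014} proved a factor of four under gross substitutes and no overbidding. We are not aware of a bound over all equilibria of the regulated sharing market, or of a lower bound that applies to a whole class of its regulations.

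This paper makes three contributions.

1) \textbf{All Equilibria of the Regulated Market.} We characterize the pure equilibria under the policy of \cite{source}, with no tie-breaking convention (Proposition~\ref{prop:char}). Neither the bids nor the quantities need be unique. On a four-bus feeder, a second equilibrium can lose almost two thirds of the gains from sharing.

2) \textbf{Efficiency Guarantee from the Topology.} For differentiable, strongly convex costs and positive line limits, we bound the loss at every equilibrium by means of the minimal cuts of the network (Theorem~\ref{thm:upper}). With symmetric limits and a market sensitivity that is not very small, at least a fraction $1/(4\nu+3)$ of the gains is realized on any network with $\nu$ loops.

3) \textbf{Matching Lower Bound for Every Local Regulation.} We consider all continuous surcharges that vanish at zero trade and depend on the prosumer's own cost, quantity and price. After laterals are attached to any network, no such rule that guarantees an equilibrium can improve this guarantee (Theorem~\ref{thm:lower}). In this sense the policy of \cite{source} is optimal, including the constant. Without laterals, and with suitable susceptances, our bound for that policy is tight on every graph up to an additive term, equal to $4$ for symmetric limits (Proposition~\ref{prop:graph}).

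Several ideas are borrowed. Charging the bidders' thresholds against revenue is a standard step in auction theory \cite{hartline2014,dutting2015}. Our decomposition of trades is an instance of the conformal decomposition of \cite{rockafellar1969}; splitting a trade into smaller feasible ones is also familiar from coordinated multilateral trading \cite{wu1995,qin2018}. The four-bus example resembles the miscoordination example in \cite{babaioff2014}. Changing costs while preserving an equilibrium is the device behind Maskin monotonicity \cite{maskin1999}.

Section~\ref{sec:model} sets up the market and Section~\ref{sec:eq} describes its equilibria. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Extensions and a worked case follow in Sections~\ref{sec:ext} and~\ref{sec:case}. Proofs are collected in the appendices.

\section{Networked Energy Sharing with Price Regulation}
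\label{sec:model}

\subsection{Problem description}
The network $G$ is a connected simple graph with $I\ge2$ buses and one prosumer at each bus. Prosumer $i$ must adjust its net production by $D_i$, and an adjustment $p$ costs $J_i(p)$. If it buys $x$ from the market, with $x<0$ meaning a sale, its adjustment cost falls by
\[
g_i(x):=J_i(D_i)-J_i(D_i-x).
\]
For the quadratic costs $J_i(p)=c_ip^2+d_ip$ of \cite{source},
\[
g_i(x)=m_ix-c_ix^2,\qquad m_i:=2c_iD_i+d_i .
\]
We keep $D_i$ fixed and specify such a cost by $(m_i,c_i)$.

A \emph{trade} is a vector $q\in\mathbb R^I$ with $\sum_iq_i=0$. In the DC model it determines angles $\theta$, up to a constant, and flows $f_l(q)=w_l(\theta_i-\theta_j)$ on the oriented lines $l=(i,j)$. Here $w_l>0$, and the net inflow at bus $i$ is $q_i$. The feasible trades form the polytope
\[
Q:=\Big\{q:\ \sum\nolimits_iq_i=0,\ -\tilde F_l\le f_l(q)\le F_l\ \ \forall l\Big\}.
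\]
We fix $\sigma\ge2$ and $c>0$ and assume the following throughout.

\textbf{A1}: $F_l,\tilde F_l>0$ and $F_l+\tilde F_l\le\sigma\min\{F_l,\tilde F_l\}$ for all $l$.

\textbf{A2}: Each $J_i$ is differentiable on $\mathbb R$, and $J_i(p)-cp^2$ is convex.

The limits are the capacities left over when nobody shares. Symmetric limits give $\sigma=2$. If the flow without sharing uses at most a fraction $\ell<1$ of each line's rating, A1 holds with $\sigma=2/(1-\ell)$. Quadratic costs satisfy A2 when all $c_i\ge c$.

\subsection{Market clearing and price regulation}
Each prosumer submits a bid $b_i\in\mathbb R$, which stands for the demand function $q_i=b_i-a\lambda_i$ with $a>0$. As in \cite{source}, the platform minimizes $\sum_i\lambda_i^2$ subject to $q\in Q$. Thus $q$ is the Euclidean projection of $b$ onto $Q$. We call $(q,\lambda)$ the \emph{outcome} of $b$. A pair $(q,\lambda)$ is an outcome, namely that of $b=q+a\lambda$, if and only if
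\begin{equation}\label{eq:outcome}
q\in Q,\qquad \ip{\lambda}{q-y}\ge0\quad\forall y\in Q.
\end{equation}
In particular, the congestion rent $R:=\ip{\lambda}{q}$ is nonnegative.

Prosumer $i$ pays $t_i(q_i,\lambda_i)$ and has payoff $g_i(q_i)-t_i(q_i,\lambda_i)$. An \emph{equilibrium} is a bid vector at which no prosumer can raise its payoff by changing its own bid. This is the generalized Nash equilibrium of \cite[Definition~1]{source}, with $p_i=D_i-q_i$ eliminated.

\begin{definition}[Local Regulation]\label{def:local}
A \emph{local regulation} specifies a payment $t_i(x,\pi)$ for each prosumer $i$ cleared at quantity $x$ and price $\pi$, such that
\begin{itemize}
\item[R1)] $t_i$ is continuous in $(x,\pi)$;
\item[R2)] $t_i(x,\pi)\ge\pi x$;
\item[R3)] $t_i(0,\pi)=0$.
\end{itemize}
The function $t_i$ may depend in any way on $i$, on $a$, on the network and its limits, and on the true data $(J_i,D_i)$. It does not otherwise depend on the bids or costs of other prosumers.
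\end{definition}

By R2, regulation never improves a prosumer's price, so the platform needs no subsidy. By R3, a prosumer who does not trade does not pay.

The policy of \cite{source}, which we call the \emph{reference policy}, is the local regulation
\begin{equation}\label{eq:policy}
t_i(x,\pi)=\max\{\pi x,\ \psi_i(x)x\},\quad \psi_i(x):=g_i'(x)-hx,
\end{equation}
where $h:=1/(a(I-1))$. We write $\psi(q):=(\psi_i(q_i))_i$.

\subsection{Measure of efficiency}
The \emph{gains from sharing} are $W(q):=\sum_ig_i(q_i)$, and $W^*:=\max_QW$. This is the total cost saved relative to self-sufficiency. As in \cite{source}, the platform's surplus counts as welfare. We compare gains rather than total costs, because total costs contain the term $\sum_iJ_i(D_i)$, which can be changed without changing the game.

\begin{definition}[Price of Anarchy]
Fix a graph, its susceptances, and $\sigma,a,c$. The PoA of a regulation is the least $\Phi$ such that $W^*\le\Phi W(q)$ at every equilibrium, for all limits satisfying A1 and all quadratic costs with $c_i\ge c$.
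\end{definition}

\section{Equilibria of the Regulated Game}
\label{sec:eq}

\subsection{Characterization of all equilibria}
Fix an outcome $(q,\lambda)$ and let $Q_i:=\{y_i:y\in Q\}$. The choices open to prosumer $i$ are described by
\begin{equation}\label{eq:B}
B_i(x):=\min_{y\in Q,\ y_i=x}\Big\{\ip{\lambda}{q-y}+\frac1{2a}\sum_{j\ne i}(y_j-q_j)^2\Big\},
\end{equation}
with $B_i=+\infty$ outside $Q_i$. By \eqref{eq:outcome}, $B_i\ge0=B_i(q_i)$, so $0\in\partial B_i(q_i)$. Call $(x,\pi)$ \emph{reachable} if some bid of $i$ gives it quantity $x$ at price $\pi$ while the other bids stay fixed.

\begin{lemma}\label{lem:supply}
(i) The function $B_i(x)-hx^2/2$ is convex, and $(x,\pi)$ is reachable if and only if $\pi-\lambda_i\in\partial B_i(x)$. In particular, quantity $0$ is reachable, and any two reachable pairs satisfy
\begin{equation}\label{eq:mono}
(\pi-\pi')(x-x')\ge h(x-x')^2 .
\end{equation}
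(ii) If $q_i=0$ and $g_i'(0)-\lambda_i\in\partial B_i(0)$, then the bid of $i$ is a best response under every local regulation.
\end{lemma}

\begin{proposition}\label{prop:char}
Under the reference policy, an outcome $(q,\lambda)$ comes from an equilibrium if and only if $\xi:=\psi(q)-\lambda$ satisfies
\begin{equation}\label{eq:char}
\xi_i\in\partial B_i(q_i)\quad\text{and}\quad\xi_iq_i\ge0,\qquad\forall i.
\end{equation}
\end{proposition}

Appendix~\ref{app:char} proves both statements. By \eqref{eq:outcome}, exactly one outcome has $\xi=0$, and its trade maximizes $W(q)-h\|q\|^2/2$ over $Q$. This is the equilibrium found in \cite{source}; we call it the \emph{selected equilibrium}. Others can arise where congestion gives $B_i$ a kink.

\subsection{Example illustrating an inefficient equilibrium}
\textbf{Example 1}: Buses $1,2,3,4$ form a path, and all limits equal $1$. Let $a=1$ and $c_i=1/3$, so that $\psi_i(x)=m_i-x$. Let $m=(0,M,1,M+1)$ with $M\ge5$.

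\emph{Mathematical Analysis:} Consider
\[
z=(-1,2,-2,1),\qquad\psi(z)=(1,M-2,3,M).
\]
Every line is saturated, and its receiving end has a price at least that of its sending end. So $z$ is the trade of the selected equilibrium. The same check with $g_i'(z_i)$ shows that $z$ is socially optimal, and $W^*=3M-13/3$.

Now let the two middle prosumers exchange their equilibrium bids. The outcome is
\[
q=(-1,0,0,1),\qquad\lambda=(1,1,M,M),
\]
and $\xi=(0,M-1,1-M,0)$. For $y\in Q$ we have
\[
\ip{\lambda}{q-y}=(M-1)\big(1-f_{23}(y)\big),
\]
while $y_2$ and $-y_3$ are both at most $1-f_{23}(y)$. Hence $B_i(x)\ge\xi_ix$ for $i=2,3$, and \eqref{eq:char} holds. This second equilibrium has $W(q)=M+1/3$, so $W^*/W(q)\to3$ as $M\to\infty$.

\emph{Economic Intuition:} Prosumer 2 values energy highly and prosumer 3 can supply it cheaply. But neither can obtain a profitable trade until the other changes its bid. Price regulation does not touch them, since they do not trade. The bids are also those of the selected equilibrium of the market in which $m_2$ and $m_3$ are exchanged. A market can therefore fall into this state when costs change and prosumers keep any bid that is still optimal.

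\section{Efficiency Guarantee of the Reference Policy}
\label{sec:upper}
In Example 1, two prosumers are held back by the rent of a single line. On a meshed network, the same rent can hold back every prosumer along a cut.

\begin{definition}[Width]
A \emph{bond}, or minimal cut, is the set of lines between $S$ and $T$, where $S,T$ partition the buses and each induces a nonempty connected subgraph. The \emph{width} $\omega$ of $G$ is the largest number of buses incident to the lines of one bond.
\end{definition}

A network with $L$ lines has $\nu=L-I+1$ independent loops. The two sides of a bond contain at least $I-2$ lines, so the bond has at most $\nu+1$. Therefore
\[
2\le\omega\le2\nu+2 .
\]
Radial networks have $\omega=2$, and a ladder with $\nu+1$ rungs has $\omega=2\nu+2$. Define
\[
K:=1+\sigma(\omega-1),\qquad K_0:=1+\frac{h^2}{4c(c+h)} .
\]

\begin{theorem}\label{thm:upper}
Suppose A1 and A2 hold. Every equilibrium under the reference policy satisfies
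\begin{align}
W^*-W(q)&\le(K-1)R+\frac{h^2}{4c}\|q\|^2,\label{eq:cert}\\
W^*&\le\max\{K,K_0\}\,W(q).\label{eq:upper}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. The two terms in \eqref{eq:cert} have different causes. The second comes from the markup that \eqref{eq:policy} allows, and its coefficient vanishes as $I$ grows. The first comes from congestion, and its coefficient does not. Given $c$, the platform can evaluate both from the market outcome.

If $ac(I-1)\ge1/8$, then $h\le8c$ and $K_0<3\le K$, so the guarantee is simply $K$. For $I\ge3$ and $c=\min_ic_i$, this follows from the convergence condition $a\ge(I-2)/(2c(I-1))$ recommended in \cite{source}.

\section{Limit of Price Regulation}
\label{sec:lower}
We now show that $K$ cannot be lowered, either by a sharper analysis or by a different local regulation.

\subsection{A trap along a bond}\label{sec:trap}
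Let $C$ be a bond with sides $S,T$ whose set $X$ of incident buses has size $\omega$. Pick a line $l_0\in C$. Since $S$ and $T$ are connected, we can number the buses $1,\dots,N$ so that:
\begin{itemize}
\item $S$ comes before $T$, and $l_0=(1,N)$;
\item each bus of $S\setminus\{1\}$ has an earlier neighbor;
\item each bus of $T\setminus\{N\}$ has a later neighbor.
\end{itemize}
Orient every line from its earlier to its later end.

Put $s_i=1$ on $S$ and $s_i=-1$ on $T$. For $i\in X$, let $\beta_i$ be the total susceptance of the lines of $C$ at $i$. Let $E_i$ consist of the lines outside $C$ that leave $i$ if $i\in S$, or that enter $i$ if $i\in T$.

Take angles $1=\bar\theta_1>\dots>\bar\theta_N=0$, with flows $\bar f_l>0$ and trade $\bar y$. Set
\begin{equation}\label{eq:limits}
F_l=\bar f_l+r_l,\qquad\tilde F_l=(\sigma-1)\bar f_l+r_l,
\end{equation}
where $r_l=\sigma w_l$ on $C\setminus\{l_0\}$ and $r_l=0$ elsewhere. These limits satisfy A1. They arise from symmetric ratings and the DC flow $(\sigma/2-1)\bar f$ without sharing, as the model of \cite{source} requires.

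For a set $Y\subseteq X$, choose $\mu\in\mathbb R^N$ such that, for all trades $y$,
\[
\ip{\mu}{y}=\frac{f_{l_0}(y)}{w_{l_0}}+\sum_{i\in Y}\frac1{\beta_i}\sum_{l\in E_i}f_l(y).
\]
Put $\Lambda(y):=\ip{\mu}{\bar y-y}$, $A_i:=\sum_{l\in E_i}\bar f_l$, and
\[
R_0:=\ip{\mu}{\bar y}=1+\sum\nolimits_{i\in Y}A_i/\beta_i .
\]

\begin{lemma}\label{lem:trap}
(i) Every $y\in Q$ satisfies $\Lambda(y)\ge0$, and
\[
s_i(y_i-\bar y_i)\le\beta_i\Lambda(y),\qquad\forall i\in Y.
\]
(ii) The trade $z:=\bar y+\sigma\sum_{i\in X}s_i\beta_ie_i$ is feasible, and $\Lambda(z)=\sigma$.
\end{lemma}

Appendix~\ref{app:trap} contains the proof. At prices $\mu$, moving one bus of $Y$ to its position in $z$ costs at least $\sigma$. Moving all of them together also costs only $\sigma$.

\subsection{Lower bound for every local regulation}
Let $G^+$ be obtained from $G$ by attaching three laterals to every bus, each a path with two new buses. This changes neither $\nu$ nor $\omega$.

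\begin{theorem}\label{thm:lower}
Fix any network $G$, any susceptances on $G^+$, any $\sigma\ge2$, and any $a,c,\varepsilon>0$. There are limits on $G^+$ satisfying A1 with the following property. For every local regulation there are quadratic costs with all $c_i\ge c$ such that either no equilibrium exists, or some equilibrium has
\[
W^*>(K-\varepsilon)\,W(q).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Lemma~\ref{lem:supply}(ii) handles the prosumers who do not trade. The difficulty lies with those who do, since an arbitrary surcharge gives no formula for their best responses. We obtain their bids from equilibria of auxiliary markets, which exist if the regulation guarantees existence. These bids are then assembled around the trap.

\begin{corollary}\label{cor:exact}
On $G^+$, with $I$ its number of buses, the PoA of the reference policy equals $\max\{K,K_0\}$. If $ac(I-1)\ge1/8$, it equals $K$, and no local regulation that guarantees an equilibrium for all quadratic costs with $c_i\ge c$ has a smaller PoA.
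\end{corollary}

For $ac\ge1/8$, the best guarantee over all networks with $\nu$ loops is thus exactly $1+\sigma(2\nu+1)$. For symmetric limits this is $4\nu+3$. On radial networks it is $1+\sigma$, and it is attained on arbitrarily large ones.

\subsection{Networks without added laterals}
For the reference policy, the laterals matter only up to an additive term. Moreover, excluding weakly dominated bids does not remove the linear growth in $\omega$.

\begin{proposition}\label{prop:graph}
Fix any connected graph, any $\sigma\ge2$, and any $a,c,\varepsilon>0$. There are susceptances, limits satisfying A1, and quadratic costs with $c_i\ge c$, for which the reference policy has an equilibrium with
\[
W^*>(K-2\sigma-\varepsilon)\,W(q).
\]
With $1+\sigma(\omega-4)/2$ in place of $K-2\sigma$, they can be chosen so that no equilibrium bid is weakly dominated.
\end{proposition}

See Appendix~\ref{app:graph}. For symmetric limits and $ac(I-1)\ge1/8$, the worst PoA over all susceptances therefore lies between $2\omega-5$ and $2\omega-1$ on every graph.

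\section{Possible Extensions}
\label{sec:ext}
1) \textbf{Voltage limits.} Consider a radial feeder with root bus $0$ and fixed reactive injections. In the linearized model of \cite{baran1989}, a trade changes the squared voltage at bus $i$ by $\theta_i-\theta_0$, where $w_l$ is now the reciprocal of twice the line resistance. Add two-sided limits on these differences to $Q$, and require A1 for them as well. The constant guarantee for radial networks is then lost.

\begin{proposition}\label{prop:volt}
On such a feeder with $\kappa$ buses of degree one, Theorem~\ref{thm:upper} holds with $2\kappa$ in place of $\omega$. For every $\kappa\ge2$ and $a,c>0$, there is a feeder with identical lines and a uniform symmetric voltage band on which the reference policy has equilibria, for suitable quadratic costs with $c_i=c$, whose ratio $W^*/W(q)$ exceeds any number below $2\kappa-3$.
\end{proposition}

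The proof is in Appendix~\ref{app:volt}.

2) \textbf{Charging prosumers who do not trade.} Condition R3 cannot be dropped from Theorem~\ref{thm:lower}. Add to \eqref{eq:policy} a fine $\eta(\pi-\psi_i(x))^2$ with $\eta>0$, payable even at $x=0$. By Appendix~\ref{app:char}, each prosumer has a best response that incurs no fine, and this becomes its only best response. The selected equilibrium is then unique. Its ratio is at most $K_0$, since $\xi=0$ removes the rent term from \eqref{eq:cert}. This is one way to enforce the convention of \cite{source}.

3) \textbf{Questions left open.} The inefficient equilibria above are not strict, and mixed equilibria are not covered. Theorem~\ref{thm:lower} says nothing about discontinuous rules, subsidies, or payments that use other prosumers' bids or costs directly. On networks without laterals, a gap of $2\sigma$ remains.

\section{Case Study}
\label{sec:case}
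TABLE~\ref{tab:case} lists the two equilibria of Example 1 for $M=100$. The entries are computed in closed form.

\begin{table}[h]
\centering
\caption{Two equilibria under the reference policy}
\label{tab:case}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
 & Selected & Second\\
\hline
Bids & $0,\,100,\,1,\,101$ & $0,\,1,\,100,\,101$\\
Purchases & $-1,\,2,\,-2,\,1$ & $-1,\,0,\,0,\,1$\\
Clearing prices & $1,\,98,\,3,\,100$ & $1,\,1,\,100,\,100$\\
Payoffs & $\frac23,\,\frac83,\,\frac83,\,\frac23$ & $\frac23,\,0,\,0,\,\frac23$\\
Rent $R$ & $289$ & $99$\\
Gains $W$ & $295.67$ & $100.33$\\
\hline
\end{tabular}
\end{table}

Both equilibria leave every prosumer at least as well off as under self-sufficiency, and neither needs a subsidy. The second has ratio $2.95$, against the bound $K=3$. Its loss is $195.33$, against the bound $198.17$ from \eqref{eq:cert}.

\section{Conclusion}
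The reference policy creates a nearly optimal equilibrium in networked energy sharing, but it does not remove the inefficient ones. Unless the market sensitivity is very small, it guarantees a fraction $1/(1+\sigma(\omega-1))$ of the gains at every pure equilibrium. Over networks of a given width, no local regulation that ensures an equilibrium guarantees more. A stronger guarantee requires either a way of selecting the equilibrium or an instrument outside this class, such as a charge on bids that do not trade.

\appendices

\section{Proofs of Lemma \ref{lem:supply} and Proposition \ref{prop:char}}
\label{app:char}
These proofs use only that $Q$ is a compact convex set of trades which contains all sufficiently small trades.

\emph{Proof of Lemma \ref{lem:supply}.} (i) For $y\in Q$, the numbers $y_j-q_j$ with $j\ne i$ have mean $u=(q_i-y_i)/(I-1)$. So the objective in \eqref{eq:B} equals
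\[
\ip{\lambda}{q-y}+\frac1{2a}\sum_{j\ne i}(y_j-q_j-u)^2+\frac h2(y_i-q_i)^2 .
\]
The first two terms are convex in $y$, and partial minimization preserves convexity. Hence $B_i(x)-hx^2/2$ is convex. Compactness of $Q$ makes $B_i$ lower semicontinuous.

Since $b_j=q_j+a\lambda_j$, the sum $\sum_{j\ne i}(y_j-b_j)^2/(2a)$ equals the objective in \eqref{eq:B}, plus $\lambda_iy_i$, plus a constant. So a bid $b_i'$ gives prosumer $i$ the quantity that minimizes
\[
B_i(x)+\lambda_ix+(x-b_i')^2/(2a).
\]
With $\pi=(b_i'-x)/a$, the optimality condition is $\pi-\lambda_i\in\partial B_i(x)$. Conversely, any such pair is reached by $b_i'=x+a\pi$. As $0$ is interior to $Q_i$, the set $\partial B_i(0)$ is nonempty. Strong convexity gives \eqref{eq:mono}.

(ii) The pair $(0,g_i'(0))$ is reachable. By \eqref{eq:mono}, every reachable pair has $\pi x\ge g_i'(0)x$. By R2 and concavity, its payoff is at most $g_i(x)-g_i'(0)x\le0$. By R3, the current payoff is $0$. \hfill$\square$

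\emph{Proof of Proposition \ref{prop:char}.} Fix $i$. Let $x^\circ$ minimize the strictly convex function $B_i(x)+\lambda_ix-g_i(x)+hx^2/2$. It is the only quantity for which $(x^\circ,\psi_i(x^\circ))$ is reachable. This pair has payoff $U:=g_i(x^\circ)-\psi_i(x^\circ)x^\circ$. We claim that every reachable $(x,\pi)$ with $x\ne x^\circ$ has a smaller payoff.

If $x(x-x^\circ)\le0$, then $x$ lies between $0$ and $x^\circ$. Concavity gives $xg_i'(x)\ge xg_i'(x^\circ)$ and $g_i(x)\le g_i(x^\circ)+g_i'(x^\circ)(x-x^\circ)$. So the payoff is at most
\[
g_i(x)-\psi_i(x)x\le g_i(x^\circ)-x^\circ g_i'(x^\circ)+hx^2<U .
\]

If $x(x-x^\circ)>0$, then by \eqref{eq:mono} the payoff is at most
\[
g_i(x)-\pi x\le g_i(x)-\big(\psi_i(x^\circ)+h(x-x^\circ)\big)x .
\]
The right side is strictly concave in $x$. At $x^\circ$ its derivative is zero and its value is $U$. This proves the claim.

At quantity $x^\circ$ the payoff is at most $U$, with equality exactly when $\pi x^\circ\le\psi_i(x^\circ)x^\circ$. Thus the best responses are the reachable pairs with
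\begin{equation}\label{eq:br}
x=x^\circ,\qquad(\psi_i(x^\circ)-\pi)x^\circ\ge0 .
\end{equation}
For the pair $(q_i,\lambda_i)$, this is \eqref{eq:char}. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\begin{lemma}\label{lem:dec}
Every trade $d$ is a finite sum of trades $d^k$, each with at most $\omega$ nonzero entries, such that $f_l(d^k)$ lies between $0$ and $f_l(d)$ for all $k$ and $l$.
\end{lemma}
\begin{proof}
We use induction on the number of lines with nonzero flow. Let $d\ne0$ have angles $\theta$. Let $Z$ be a connected component of the subgraph induced by the buses of largest angle, and let $S$ be a component of $G-Z$. The complement of $S$ is connected, so the lines leaving $S$ form a bond. Each of them ends in $Z$, where the angle is strictly larger than at its end in $S$. Let $\alpha>0$ be the least of these angle differences.

Let $d^1$ be the trade with angle $-\alpha$ on $S$ and $0$ elsewhere. It is nonzero only at buses incident to the bond. The flows of $d^1$ and of $d-d^1$ lie between $0$ and those of $d$. Also $d-d^1$ has fewer lines with nonzero flow, so the induction hypothesis applies to it.
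\end{proof}

Let $(q,\lambda)$ be an equilibrium outcome, with $\xi$ as in \eqref{eq:char}. Let $q^*$ maximize $W$ over $Q$, and decompose $d=q^*-q$ by Lemma~\ref{lem:dec}. For $\tau\in(0,1]$, the flows of $q+\tau d^k$ lie between those of $q$ and $q^*$, so this trade is feasible. Hence $-\ip{\lambda}{d^k}\ge0$, and for every $i$,
\[
\tau\xi_id_i^k\le B_i(q_i+\tau d_i^k)\le-\tau\ip{\lambda}{d^k}+\frac{\tau^2}{2a}\|d^k\|^2 .
\]
Letting $\tau\to0$ gives $\xi_id_i^k\le-\ip{\lambda}{d^k}$. Sum over the nonzero entries of $d^k$ and then over $k$:
\begin{equation}\label{eq:key}
\ip{\xi}{d}\le-\omega\ip{\lambda}{d}.
\end{equation}

By A1, $-q^*/(\sigma-1)\in Q$. So \eqref{eq:outcome} gives $-\ip{\lambda}{q^*}\le(\sigma-1)R$, that is, $-\ip{\lambda}{d}\le\sigma R$. With \eqref{eq:key},
\[
\ip{\psi(q)}{d}=\ip{\lambda+\xi}{d}\le-(\omega-1)\ip{\lambda}{d}\le(K-1)R .
\]
Since $\nabla W(q)=\psi(q)+hq$, assumption A2 yields
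\begin{align*}
W^*-W(q)&\le\ip{\psi(q)}{d}+h\ip{q}{d}-c\|d\|^2\\
&\le(K-1)R+h^2\|q\|^2/(4c),
\end{align*}
which is \eqref{eq:cert}. Applying A2 between $q$ and $0$, and using $\xi_iq_i\ge0$,
\[
W(q)\ge\ip{\nabla W(q)}{q}+c\|q\|^2\ge R+(c+h)\|q\|^2 .
\]
Comparing this with \eqref{eq:cert} term by term gives \eqref{eq:upper}. \hfill$\square$

\section{Proof of Lemma \ref{lem:trap}}
\label{app:trap}
(i) Put $\delta_l:=\bar f_l-f_l(y)$. By \eqref{eq:limits}, $\delta_l\ge0$ for $l\notin C$ and for $l=l_0$. So every term of
\[
\Lambda(y)=\frac{\delta_{l_0}}{w_{l_0}}+\sum_{i\in Y}\frac1{\beta_i}\sum_{l\in E_i}\delta_l
\]
is nonnegative. By the numbering, each $l\in C$ lies on a directed path from $1$ to $N$ whose other lines are outside $C$. The angle differences along this path add up to the difference across $l_0$. Hence $\delta_l/w_l\le\delta_{l_0}/w_{l_0}$.

For $i\in Y\cap S$, the change $y_i-\bar y_i$ is the sum of $\delta_l$ over lines leaving $i$, minus the sum over lines entering $i$. The entering lines are outside $C$. Therefore
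\[
y_i-\bar y_i\le\beta_i\frac{\delta_{l_0}}{w_{l_0}}+\sum_{l\in E_i}\delta_l\le\beta_i\Lambda(y).
\]
For $i\in Y\cap T$, exchange the roles of entering and leaving lines.

(ii) The trade $z$ results from lowering all angles in $S$ by $\sigma$. This lowers the flow on each $l\in C$ by $\sigma w_l$ and changes no other flow. On $l_0$ we have $\bar f_{l_0}=w_{l_0}$, so the new flow is $-\tilde F_{l_0}$. On the other lines of $C$, the term $r_l$ ensures feasibility. Finally, $\Lambda(z)=\delta_{l_0}/w_{l_0}=\sigma$. \hfill$\square$

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:exact}}
\label{app:lower}
We may assume $\varepsilon<1$. In a lateral at bus $i$ of $G$, call the middle bus the \emph{trader}, the last bus the \emph{tip}, and the line from $i$ to the trader the \emph{stem}.

\emph{Part 1: The limits.} Build the trap on $G$ with $Y=X$. As the angles approach $1$ on $S$ and $0$ on $T$, the flows outside $C$ vanish. So $R_0\to1$, and $\bar y_i\to-s_i\beta_i$ for $i\in X$. Fix angles such that
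\begin{equation}\label{eq:R0}
1+\sigma(\omega-1)/R_0>K-\varepsilon,
\end{equation}
$s_i\bar y_i<0$ on $X$, and $\bar y_i\ne0$ at every bus of $G$. The last condition holds for generic angles, because each $\bar y_i$ is a nonzero linear function of the angle differences.

Let $n_i:=\bar y_i/3$ and $P:=\max_i|n_i|$. For $\Delta>0$ put
\[
H:=\Delta/c+P,\qquad\Gamma:=2\Delta+2H/a .
\]
Since $\Gamma$ grows linearly in $\Delta$, we can fix $\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta^2/(8c)\ge K\Gamma P .
\end{equation}
On $G$ use the limits \eqref{eq:limits}. On each stem at $i$, restrict the flow toward the trader to lie between $n_i$ and $-(\sigma-1)n_i$. Give each line to a tip the limit $2H$ in both directions. Then A1 holds.

For a trade $q$ on $G^+$, let $y_i$ be the total purchase of bus $i$ and its laterals. The trade $y$ on $G$ and the lateral flows are independent coordinates of $q$, and
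\begin{equation}\label{eq:split}
\ip{\lambda}{q}=\sum_{i\in G}\lambda_iy_i+\sum_{\text{lateral }l=(j,k)}(\lambda_k-\lambda_j)f_l(q).
\end{equation}
So a feasible $q$ and prices $\lambda$ form an outcome exactly when two conditions hold. First, $y$ and the prices on $G$ satisfy \eqref{eq:outcome} on $G$. Second, each lateral line has equal prices at its ends or is saturated toward the higher price.

\emph{Part 2: The choices of a trader.} Consider an outcome and a trader $j$ at bus $i$, with tip $k$. Call $j$ \emph{separated at price $\pi$} if
\begin{gather*}
q_j=n_i,\qquad q_k=0,\qquad\lambda_j=\lambda_k=\pi,\\
\operatorname{sgn}(n_i)(\pi-\lambda_i)\ge2H/a .
\end{gather*}
For $|u|\le2H$, add $u(e_j-e_k)$ to $q$ and $(u/a)(e_j+e_k)$ to $\lambda$. By Part 1 the result is an outcome, and only the bid of $j$ has changed. So $j$ can reach
\begin{equation}\label{eq:line}
(n_i+u,\ \pi+u/a),\qquad|u|\le2H .
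\end{equation}
By \eqref{eq:mono}, these are its only reachable pairs with $|x-n_i|\le H$.

Suppose also that $j$ has cost $(m,c)$ with $|m-\pi|\le\Delta$. Let $(x,\pi')$ be reachable with $|x-n_i|>H$. Then $|x|>\Delta/c$, and $x$ has the sign of $x-n_i$. So \eqref{eq:mono} gives $\pi'x\ge\pi x$. By R2, the payoff is at most
\begin{equation}\label{eq:far}
(m-\pi)x-cx^2\le|x|(\Delta-c|x|)<0 .
\end{equation}

\emph{Part 3: Bids from auxiliary markets.} Suppose, for a contradiction, that some local regulation has the following property on this network.
\begin{itemize}
\item[($*$)] For all quadratic costs with $c_i\ge c$, an equilibrium exists, and every equilibrium has $W^*\le(K-\varepsilon)W(q)$.
\end{itemize}
Since quantity $0$ is reachable, R2 and R3 give at every equilibrium
\begin{equation}\label{eq:ir}
g_k(q_k)\ge\lambda_kq_k\ \ \forall k,\qquad\text{so}\quad W(q)\ge R\ge0 .
\end{equation}

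\begin{lemma}\label{lem:aux}
Assume ($*$). For every trader $j$ and every $m\in\mathbb R$, there are a price $\pi$ with $|m-\pi|\le\Delta$ and an outcome in which $j$ is separated at $\pi$ and, with cost $(m,c)$, plays a best response.
\end{lemma}
\begin{proof}
Let $j,j',j''$ be the traders at bus $i$. We treat $n_i>0$; for $n_i<0$, replace $\Gamma$ by $-\Gamma$ in the costs below and reverse the price comparisons. Give $j$ the cost $(m,c)$, and give $j',j''$ the cost $(m-\Gamma,c)$. Give every other prosumer the cost $(0,\gamma)$, and let $\gamma\to\infty$. For each $\gamma\ge c$ take an equilibrium.

We first bound its prices. A small sale from $j'$ to $j$ shows that $W^*>0$, so $q\ne0$ by ($*$). By \eqref{eq:ir}, some buyer $k$ has $\lambda_k\le m_k$ and some seller $k'$ has $\lambda_{k'}\ge m_{k'}$. There is also $\rho>0$ such that $\rho(e_k-e_{k'})\in Q$ for all pairs of buses. For all such pairs,
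\[
\rho(\lambda_k-\lambda_{k'})\le R\le W(q)\le\max_{y\in Q}\sum\nolimits_vm_vy_v .
\]
The right side does not depend on $\gamma$. So the prices and the bids stay bounded.

Pass to a convergent subsequence of bids, and let $(q,\lambda)$ now denote the limit outcome. For a prosumer $k\notin\{j,j',j''\}$, inequality \eqref{eq:ir} gave $|q_k|\le|\lambda_k|/\gamma$ along the sequence, so $q_k=0$ in the limit. The payoffs of the three traders do not depend on $\gamma$, and by R1 they are continuous in the bids. So these traders play best responses in the limit.

Now give every other prosumer $k$ the cost $(\lambda_k,c)$. The payoffs of the three traders are unchanged. By Lemma~\ref{lem:supply}(ii), the limit bids form an equilibrium of this market. As $q_j+q_{j'}+q_{j''}=0$ and $q_j\le n_i$,
\[
W(q)\le\Gamma q_j\le\Gamma P .
\]
The lines to the tips carry no flow, so each tip has the price of its trader, and its coefficient $m_k$ equals that price. Suppose that the price of one of the three traders differed from its own coefficient by more than $\Delta$. Trading $\Delta/(4c)$ with its tip is feasible and would gain more than
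\[
\Delta\cdot\frac{\Delta}{4c}-2c\Big(\frac{\Delta}{4c}\Big)^2=\frac{\Delta^2}{8c}.
\]
By \eqref{eq:Delta}, this contradicts ($*$). Hence
\[
|\lambda_j-m|\le\Delta,\qquad\lambda_{j'},\lambda_{j''}\le m-\Gamma+\Delta .
\]

Traders $j'$ and $j''$ together sell at most $n_i$, so at least one of them sells less than its limit $(\sigma-1)n_i$. By Part 1, $\lambda_i$ is at most the price of that trader. Therefore
\[
\lambda_j-\lambda_i\ge\Gamma-2\Delta=2H/a .
\]
The stem of $j$ is thus saturated, $q_j=n_i$, and $j$ is separated at $\pi=\lambda_j$.
\end{proof}

\emph{Part 4: The inefficient equilibrium.} Let $M>0$, and set all quadratic coefficients to $c$. Define the remaining data as follows.
\begin{itemize}
\item A bus $i$ of $G$ has $q_i=0$ and $\lambda_i=M\mu_i$. Its coefficient is $m_i=\lambda_i+Ms_i/\beta_i$ if $i\in X$, and $m_i=\lambda_i$ otherwise.
\item A trader $j$ at $i$ has $q_j=n_i$ and $m_j=M\mu_i+\operatorname{sgn}(n_i)\Gamma$. Its price $\lambda_j$ is the one given by Lemma~\ref{lem:aux} for $m=m_j$.
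\item The tip $k$ of trader $j$ has $q_k=0$ and $m_k=\lambda_k=\lambda_j$.
\end{itemize}
The induced trade on $G$ is $\bar y$. Each stem is saturated toward the higher price, with a price gap of at least $\Gamma-\Delta\ge2H/a$. By Lemma~\ref{lem:trap}(i) and Part 1, $(q,\lambda)$ is an outcome, and every trader is separated.

A trader has the same payment function, quantity and price as in Lemma~\ref{lem:aux}. So its payoff is nonnegative, and no pair in \eqref{eq:line} improves it. All other reachable pairs have negative payoff by \eqref{eq:far}. Hence every trader plays a best response.

The tips and the buses of $G$ outside $X$ play best responses by Lemma~\ref{lem:supply}(ii). Let $i\in X$, and let $q'$ be a feasible trade on $G^+$ that induces $y'$ on $G$. Since $s_i\bar y_i<0$, the stem limits give $s_i(y_i'-q_i')\ge s_i\bar y_i$. By \eqref{eq:split} and Lemma~\ref{lem:trap}(i),
\[
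\ip{\lambda}{q-q'}\ge M\Lambda(y')\ge\frac{Ms_i}{\beta_i}(y_i'-\bar y_i)\ge\frac{Ms_i}{\beta_i}q_i' .
\]
So $m_i-\lambda_i\in\partial B_i(0)$, and Lemma~\ref{lem:supply}(ii) applies again. Thus $q+a\lambda$ is an equilibrium.

The limits, $q$ and $\Gamma$ do not depend on $M$. Hence $W(q)=MR_0+O(1)$ as $M\to\infty$. By Lemma~\ref{lem:trap}(ii), the trade $q+\sigma\sum_{i\in X}s_i\beta_ie_i$ is feasible, and its gains are
\[
M(R_0-\sigma+\sigma\omega)+O(1).
\]
By \eqref{eq:R0}, $W^*>(K-\varepsilon)W(q)$ for large $M$. This contradicts ($*$) and proves Theorem~\ref{thm:lower}. \hfill$\square$

\emph{Proof of Corollary \ref{cor:exact}.} By Theorem~\ref{thm:lower}, every local regulation that guarantees an equilibrium has PoA at least $K$ on $G^+$. The reference policy is one, because the selected equilibrium always exists. Next take $c_i=c$, a nonzero $m$ with $\sum_im_i=0$, and large symmetric limits. The selected equilibrium has $q=m/(2c+h)$, and
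\[
W(q)=\frac{(c+h)\|m\|^2}{(2c+h)^2},\qquad W^*=\frac{\|m\|^2}{4c}.
\]
The ratio is $K_0$. Theorem~\ref{thm:upper} gives the matching upper bound. \hfill$\square$

\section{Proof of Proposition \ref{prop:graph}}
\label{app:graph}
\emph{Part 1: The susceptances.} Use the trap with $Y=X\setminus\{1,N\}$. We choose positive flows and decreasing angles first, and then define each susceptance as the flow divided by the angle difference. Fix $\eta>0$.

Put flow $1$ on $l_0$ and on each line of $C$ that avoids buses $1$ and $N$. Visit the buses $i\in T\setminus\{N\}$ in increasing order. When $i$ is visited, the flows on $E_i$ are known, and so is $A_i$. If the line $(1,i)$ exists, give it flow $(1+A_i)/\eta$. Then divide the total inflow of $i$ equally among its outgoing lines, using one unit if $i$ has no incoming line. Treat $S\setminus\{1\}$ in the mirror way: go in decreasing order, give the line $(i,N)$ flow $(1+A_i)/\eta$ if it exists, and divide the outflow among the incoming lines. All flows are now positive, and $\bar y_i=0$ on $Y$.

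Take $\bar\theta_1=1$, $\bar\theta_N=0$, and the other angles strictly decreasing and close to $1/2$. If $i\in Y$ has a line of $C$ to bus $1$ or $N$, then $\beta_i\ge(1+A_i)/\eta$. Otherwise it has a line of $C$ with flow $1$ and an arbitrarily small angle difference. So we can ensure $A_i/\beta_i\le\eta$ on $Y$, which gives $1\le R_0\le1+\omega\eta$.

\emph{Part 2: The equilibrium.} By Lemma~\ref{lem:trap}(i), $(\bar y,M\mu)$ is an outcome. Let $c_i=c$ and
\[
m_i=\begin{cases}M\mu_i+Ms_i/\beta_i,&i\in Y,\\ M\mu_i+(2c+h)\bar y_i,&i\notin Y.\end{cases}
\]
Outside $Y$ we have $\xi_i=0$. On $Y$ we have $\bar y_i=0$, and Lemma~\ref{lem:trap}(i) gives $\xi_i=Ms_i/\beta_i\in\partial B_i(0)$. So \eqref{eq:char} holds. As $M\to\infty$,
\begin{align*}
W(\bar y)&=MR_0+O(1),\\
W(z)&=M\big(R_0-\sigma+\sigma|Y|\big)+O(1).
\end{align*}
Since $|Y|=\omega-2$, a small $\eta$ and a large $M$ prove the first claim.

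\emph{Part 3: Undominated bids.} We first show that each bid $x+a\psi_i(x)$ with $x\in Q_i$ is the only best response to some bids of the others. Such a bid is not weakly dominated.

Take $y\in Q$ with $y_i=x$, and set all prices to $\psi_i(x)$. This is an outcome in which $i$ makes the given bid, and $x^\circ=x$. By \eqref{eq:br}, any best response has quantity $x$ and price $\psi_i(x)+\zeta$, with $\zeta\in\partial B_i(x)$ and $\zeta x\le0$. Since prices are uniform, the linear term in \eqref{eq:B} vanishes. Moving from $y$ toward any $y'\in Q$ gives $B_i(x+\tau(y_i'-x))=O(\tau^2)$. Hence $\zeta y_i'\le\zeta x\le0$ for all $y'\in Q$. As $0$ is interior to $Q_i$, this forces $\zeta=0$.

Now modify Part 2 by choosing, for $i\in Y$,
\[
2c_i=M/(\sigma\beta_i^2)+1/a-h .
\]
For large $M$ we have $c_i\ge c$. Condition \eqref{eq:char} and $W(\bar y)$ are unchanged. Each equilibrium bid has the form $x+a\psi_i(x)$, with $x=\bar y_i$ outside $Y$ and $x=z_i=\sigma s_i\beta_i$ on $Y$. Finally, $c_iz_i^2=M\sigma/2+O(1)$ on $Y$, so
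\[
W(z)=M\big(R_0-\sigma+\sigma|Y|/2\big)+O(1).
\]
This proves the second claim. \hfill$\square$

\section{Proof of Proposition \ref{prop:volt}}
\label{app:volt}
\emph{Upper bound.} Appendix~\ref{app:char} applies to the new set $Q$ without change. Add an auxiliary edge from the root to every bus not adjacent to it. Every constraint then bounds the difference of $\theta$ across an edge of the enlarged graph. Apply the proof of Lemma~\ref{lem:dec} to these differences.

Each piece shifts $\theta$ by a constant on one side of a bond of the enlarged graph. The side without the root contains no auxiliary edge, so it is a subtree of the feeder. At most $\kappa$ feeder lines leave a subtree, since each leads to a different bus of degree one. So each piece has at most $2\kappa$ nonzero entries. The rest of Appendix~\ref{app:upper} is unchanged.

\emph{Lower bound.} Join a hub $v$ to the root and to $\kappa-1$ end buses, with all $w_l=1$ and all line limits equal to $2$. Normalize $\theta_0=0$ and require $|\theta_i|\le1$ at every bus. The line limits then hold automatically.

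Let $q=e_v-e_0$, so that $\theta_i=-1$ at all buses other than the root. Let $\lambda_0=0$ and $\lambda_i=M$ otherwise. For $y\in Q$ and every end bus $i$,
\[
\ip{\lambda}{q-y}=M(1+\theta_v(y))\ge0,\qquad y_i\le1+\theta_v(y).
\]
So $(q,\lambda)$ is an outcome, and $M\in\partial B_i(0)$ at the end buses. Take $m_i=2M$ there, and $m_i=\lambda_i+(2c+h)q_i$ at the root and the hub. Then \eqref{eq:char} holds, and $W(q)=M+O(1)$.

Raising $\theta_v$ to $1$ is feasible. Each end bus then buys $2$, the root buys $1$, and the hub sells $2\kappa-1$. The gains are
\[
4M(\kappa-1)-M(2\kappa-1)+O(1)=(2\kappa-3)M+O(1).
\]
Letting $M\to\infty$ completes the proof. \hfill$\square$

\end{document}
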